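# Adapted Wishart ensembles, Tracy–Widom universality for continuous β and non-universal bulk statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real sample covariance matrices $\mathbf W=\mathbf X^T\mathbf X$ in which each of the $M$ samples in $\mathbb R^N$ has i.i.d. symmetric coordinates $\xi$ in the eigenbasis of the covariance matrix of the preceding samples. These matrices are orthogonally invariant. We assume that $\xi$ has unit variance, finite moments of all orders and non-constant modulus. For $M\ge N\to\infty$ we prove that the largest eigenvalue has Tracy–Widom fluctuations of index $\beta=2/(\mathbb E\xi^4-1)$, which can be any positive number. The top eigenvalues, as functions of the sample size, converge to the Airy$_\beta$ line ensemble. When $N/M\to q\in(0,1)$, the same $\beta$ governs the Gaussian fluctuations of the bulk counting function. If in addition $|\xi|$ is bounded above and away from zero, the energy-averaged bulk statistics converge to a point process whose level repulsion is stronger than any power, and which is therefore not a Sine process.

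## 1. Introduction

Wishart matrices are useful in statistics and physics because their local eigenvalue statistics do not depend on the details of the data. Two kinds of universality theorem are known at the edge of the spectrum.

1. For real covariance matrices, the largest eigenvalue follows the Tracy–Widom law of index $\beta=1$. This holds for Gaussian data [1], for general independent entries with light tails [2], and for independent samples whose quadratic forms concentrate [3]. The index is fixed by symmetry.

2. For general $\beta>0$, the law $\mathrm{TW}_\beta$ is the limit for tridiagonal matrices with independent entries [4, 5] and for log-gases in general potentials [6, 7]. The former are not invariant. In the latter, $\beta$ is prescribed as the exponent of the Vandermonde determinant.

Allez, Bouchaud, Majumdar and Vivo [8], following [9, 10], showed that invariance does not force $\beta$ to be quantized. They obtained the $\beta$-Wishart law, for a continuous range of $\beta$, from a matrix diffusion whose increments depend on the current eigenbasis. Their construction uses Gaussian noise and infinitely fast switching between two kinds of increments. It leaves open whether a continuous index is a robust property of invariant matrices, or only a property of exactly solvable ones.

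We answer this question for a class of actual sample covariance matrices. We keep the idea of [8] that the increment may look at the eigenbasis, and give each new sample i.i.d. symmetric coordinates $\xi$ in that basis. The law of $\xi$ is arbitrary, subject to unit variance, finite moments and $\mathbb E\xi^4>1$. We set
$$\beta=\frac{2}{\mathbb E\xi^4-1}\tag{1.1}$$
and prove three results.

1. For any $M\ge N\to\infty$, the upper edge converges to the Airy$_\beta$ line ensemble (Theorem 1). Uniform coordinates give $\mathrm{TW}_{5/2}$ and Laplace coordinates give $\mathrm{TW}_{2/5}$. This happens although the matrix is real and each sample has mean zero and identity covariance given the past.

2. For $N/M\to q\in(0,1)$, the number of eigenvalues above a bulk energy is asymptotically Gaussian with variance $(\beta\pi^2)^{-1}\log N$ (Theorem 2), as in a $\beta$-ensemble [11, 12].

3. In the same regime, if $|\xi|$ is bounded above and away from zero, the bulk point process averaged over a diverging number of spacings has a limit. This limit is not Sine$_{\beta'}$ for any $\beta'$ (Theorem 3).

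When $\xi^2$ is a Gamma variable, the eigenvalue recursion is the exactly solvable one of Forrester and Rains [13]; see also [14]. Najnudel and Virág [15] defined its infinite-volume version for general weights and proved that Gamma weights preserve Sine$_\beta$. For other weights no joint density is available, and we know of no earlier result on local statistics.

We identify the edge limit through the characterization of Huang and Zhang [16], which has been applied to diffusions there and to lattice particle systems in [17]. The main work is to prove the estimates it requires, for a chain with no invariant density to start from and with no loss of powers of $N$. We use characteristics, as in [18, 19], and a moving barrier in the spirit of [20]. In the bulk we use an observable similar to Bourgade's [21]. A coupling of secular equations with Gamma weights appears in [22].

Section 2 defines the model and derives the recursion for its Stieltjes transform. Section 3 treats the edge and Section 4 the bulk. Section 5 concludes, and the Gamma case is recalled in the Appendix.

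## 2. Wishart ensembles with adapted samples

### 2.1 The β-Wishart ensemble

For $M\ge N$, the $\beta$-Wishart eigenvalues have density proportional to
$$\prod_{i}\lambda_i^{\frac\beta2(M-N+1)-1}e^{-\beta\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .\tag{2.1}$$
If $N/M\to q$, the numbers $\lambda_i/M$ are asymptotically distributed with the Marčenko–Pastur density
$$\rho_q(x)=\frac{\sqrt{\big(4q-(x-1-q)^2\big)_+}}{2\pi qx}.$$

### 2.2 The adapted process

**Standing assumption.** The law $\nu$ on $[0,\infty)$ is fixed. It has mean $1$, variance $2/\beta>0$ and finite moments of all orders.

Put $\mathbf W_0=0$. Given $\mathbf W_m$, with eigenvalues $\lambda_1(m)\ge\dots\ge\lambda_N(m)$, choose $(e_1,\dots,e_N)$ uniformly among its ordered orthonormal eigenbases. Draw fresh independent weights $w_1,\dots,w_N$ of law $\nu$, and set
$$\mathbf x_{m+1}=\sum_i\sqrt{w_i}\,e_i,\qquad \mathbf W_{m+1}=\mathbf W_m+\mathbf x_{m+1}\mathbf x_{m+1}^T .\tag{2.2}$$
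Then $\mathbf W_M=\mathbf X^T\mathbf X$, where the rows of $\mathbf X$ are the samples.

The signs of the $e_i$ are uniform, so the coordinates of a sample are $\xi=\pm\sqrt w$, and (1.1) holds. Given the earlier samples, $\mathbf x_{m+1}$ has mean zero and identity covariance. The rule commutes with rotations, so the law of $\mathbf W_M$ is orthogonally invariant.

Gaussian $\xi$ gives the ordinary real Wishart matrix. More generally, Gamma weights give exactly (2.1); see the Appendix.

### 2.3 Evolution of the Stieltjes transform

Let $G_m(Z)=\sum_i(\lambda_i(m)-Z)^{-1}$. For a rank-one update,
$$R_m(Z):=\frac{\det(\mathbf W_{m+1}-Z)}{\det(\mathbf W_m-Z)}=1+\sum_i\frac{w_i}{\lambda_i(m)-Z},\qquad G_{m+1}=G_m-\frac{R_m'}{R_m}.\tag{2.3}$$
The eigenvalues thus form a Markov chain, and consecutive spectra interlace. We write $\mathbb E_m$ for expectation given the first $m$ steps.

For $u>0$ or $\operatorname{Im}u>0$, define the *characteristic* $Z_m$ by
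$$v=1+\frac{\sqrt N}u,\qquad h=\frac1v-1=-\frac{\sqrt N}{\sqrt N+u},\qquad Z_m=N+\sqrt N u+mv .$$
Choose a length unit $\sigma>0$, and put $\kappa=v/\sigma$ and $x_i=(\lambda_i(m)-Z_m)/\sigma$. In these coordinates let
$$F_m(z)=\sigma\big(G_m(Z_m+\sigma z)-h\big),\qquad \zeta(z)=\sum_i\frac{w_i-1}{x_i-z},\qquad f=F_m+\zeta .$$
Initially $F_0(0)=0$ and $\kappa^2F_0'(0)=u^{-2}$.

Since $R_m=(1+\kappa f)/v$, equation (2.3) reads $F_{m+1}(z-\kappa)=F_m(z)-\partial_z\log(1+\kappa f(z))$. Equivalently,
$$\boxed{\,F_{m+1}(z)-F_m(z)=\Big[-\kappa\zeta'+\frac{\kappa^2ff'}{1+\kappa f}\Big](z+\kappa)-\int_0^\kappa sF_m''(z+s)\,ds\,}\tag{2.4}$$

We also use
$$\tau=|u|^2,\quad n=\tau-m,\quad r=|\kappa|^2n,\quad g=\sigma\operatorname{Im}h,\quad \eta=\frac{\operatorname{Im}Z_m}\sigma,\quad S_k=\sum_i|x_i|^{-k}.$$
Direct computation gives
$$\eta=gr,\qquad \eta S_2=g+\operatorname{Im}F_m(0).\tag{2.5}$$

Let $\Omega_m$ be the event $|\kappa|(|F_m(\kappa)|+|\zeta(\kappa)|)\le\frac12$. We write $X=O_*(a)$ if $\mathbb E_m[|X|^p1_{\Omega_m}]\le C_pa^p$ for every $p$. The variables $\zeta^{(j)}$ are conditionally centred, and the Marcinkiewicz–Zygmund inequality gives
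$$\big(\mathbb E_m|\zeta^{(j)}(z)|^p\big)^{1/p}\le C_{p,j}\Big(\sum_i|x_i-z|^{-2j-2}\Big)^{1/2}.\tag{2.6}$$
A *linear term* means a combination of the $\zeta^{(j)}$ with coefficients known at time $m$. It is a martingale difference, and its bounds hold without the indicator.

Finally, a holomorphic self-map $Y$ of the upper half-plane $\mathbb C_+$ satisfies, by the Schwarz–Pick lemma,
$$|Y(z')-Y(z)|\le(D+\sqrt D)\operatorname{Im}Y(z),\qquad D=\frac{|z-z'|^2}{\operatorname{Im}z\operatorname{Im}z'}.\tag{2.7}$$

## 3. The Tracy–Widom law for general β

### 3.1 Preliminary definition: the Airy$_\beta$ line ensemble

The Airy$_\beta$ line ensemble $\mathcal A_1(t)\ge\mathcal A_2(t)\ge\cdots$ is the edge limit of stationary Dyson Brownian motion [16, 23]. At each time it is the Airy$_\beta$ point process, and $\mathcal A_1(t)$ has the law $\mathrm{TW}_\beta$ in the normalization of [5].

A Nevanlinna function is *particle-generated* if its representing measure is a locally finite sum of unit point masses. We extend it to the lower half-plane by conjugation.

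**Theorem (Huang–Zhang [16, Theorem 1.15]).** *Let $(Y_t)_{t\in\mathbb R}$ be a process of particle-generated Nevanlinna functions, continuous for locally uniform convergence. Assume the following.*

*(a) There are continuous martingales $\mathcal M_t(z)$, $z\notin\mathbb R$, such that*
$$dY_t=d\mathcal M_t+\Big(\frac{2-\beta}{2\beta}Y_t''+Y_tY_t'-\frac12\Big)dt,\qquad d\langle\mathcal M(z),\mathcal M(z')\rangle_t=\frac2\beta\,\partial_z\partial_{z'}\frac{Y_t(z)-Y_t(z')}{z-z'}\,dt ,$$
*the last expression being extended by continuity to $z=z'$.*

*(b) There are $\mathfrak d>0$, times $t_j\to-\infty$ and tight random variables $C_j$ such that all poles of $Y_{t_j}$ are at most $C_j$, and*
$$|Y_{t_j}(z)-\sqrt z|\le C_j\frac{(\operatorname{Im}\sqrt z)^{1-\mathfrak d}}{\operatorname{Im}z}\quad\text{whenever }\operatorname{Im}z\ge C_j\sqrt{(\operatorname{Re}z)_++1}.$$

*Then the poles of $Y_t$ form the Airy$_\beta$ line ensemble.*

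In this section we set
$$E_m=(\sqrt m+\sqrt N)^2,\qquad \sigma=\frac{(\sqrt M+\sqrt N)^{4/3}}{(MN)^{1/6}},\qquad L=\frac{(MN)^{1/3}}{(\sqrt M+\sqrt N)^{2/3}},$$
together with $\delta=\sqrt{L/M}$ and $m(t)=M+\lfloor t/\delta^2\rfloor$.

**Theorem 1.** *Under the standing assumption, let $M=M(N)\ge N\to\infty$. Then*
$$\boxed{\ \Big(\frac{\lambda_k(m(t))-E_{m(t)}}{\sigma}\Big)_{k\ge1,\ t\in\mathbb R}\ \Longrightarrow\ (\mathcal A_k(t))_{k\ge1,\ t\in\mathbb R}\ }$$
*uniformly on compact sets of $(k,t)$. In particular, $(\lambda_1(M)-E_M)/\sigma$ converges in law to $\mathrm{TW}_\beta$.*

The proof occupies the rest of this section. We have $L\asymp N^{1/3}$ and
$$\sigma L^2=\sqrt{MN},\qquad \sigma^2L=E_M,\qquad \sigma\delta=1+\sqrt{N/M},\qquad M\delta^3\le1.\tag{3.1}$$
Let $h_m=-\sqrt N/(\sqrt N+\sqrt m)$, and define
$$Y^N_t(z)=\sigma\big(G_m(E_m+\sigma z)-h_m\big),\qquad m=m(t).$$
Its poles are the rescaled eigenvalues.

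Note that $Z_m-E_m=\sqrt N(u-\sqrt m)^2/u$. If $u=\sqrt M(1+\omega/L)$ with $\omega$ fixed, then (3.1) gives, locally uniformly in $t$,
$$\frac{Z_{m(t)}-E_{m(t)}}\sigma\to\Big(\omega-\frac t2\Big)^2,\qquad \sigma(h-h_{m(t)})\to\omega-\frac t2,\qquad r\to2\operatorname{Re}\omega-t .\tag{3.2}$$
Thus $F_m(0)$ measures the difference between $Y_t^N(z)$ and $\sqrt z$.

### 3.2 Absence of outliers via a real characteristic

The quantities $F_m(0)$, $S_2$ and $S_3$ satisfy a closed system of estimates along a single real characteristic.

**Lemma 1.** *Let $u=\sqrt\tau$ with $\tau\in[M/2,2M]$, and let $K\ge2$. For every $p$, with probability at least $1-C_pK^{-p}$, we have*
$$\lambda_1(m)<Z_m\quad\text{and}\quad S_3\le Cr^{-3}$$
*for all $m$ with $r\ge K$. The constants do not depend on $N,M,\tau,K$.*

*Proof.* Here $\kappa\asymp\delta$ is positive, and $\kappa r\le\kappa^3\tau\le C$. Define
$$A_m=rF_m(0),\qquad B_m=r(rS_2-1),\qquad D_m=r^3S_3+\kappa r .$$
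Then $A_0=B_0=0$ and $D_0=\kappa^3\tau^{3/2}N^{-1/2}+\kappa^3\tau\le C$. Stop at the first $m$ for which one of $|A_m|$, $|B_m|$, $|D_m-D_0|$ exceeds $1$, or $\Omega_{m-1}$ fails.

Before this time all $x_i$ are negative. Indeed, suppose that $\lambda_1(m)<Z_m$. Interlacing gives $\lambda_2(m+1)<Z_{m+1}$. On $\Omega_m$ we have $R_m(Z_{m+1})>0$, and hence $\lambda_1(m+1)<Z_{m+1}$.

Before stopping we also have $|F_m(0)|\le r^{-1}$, $S_2=r^{-1}+O(r^{-2})$ and $S_3\le Cr^{-3}$. The last bound forces $|x_i|\ge r/C$, so that $S_k\le C_kr^{-k}$ for every $k\ge3$. Write $F=F_m$. Using $\kappa\le C/r$ and (2.6), we obtain at the point $\kappa$
$$F=F(0)+O(r^{-2}),\quad F'=S_2+O(r^{-4}),\quad F''=-2S_3+O(r^{-5}),\quad F'''=O(r^{-4}),$$
$$\zeta=O_*(r^{-1/2}),\qquad \zeta^{(j)}=O_*(r^{-j-1})\ \ (j\ge1),\qquad \kappa f=O_*(r^{-3/2}).$$

The first two derivatives of $ff'/(1+\kappa f)$ are
$$\frac{f'^2}{(1+\kappa f)^2}+\frac{ff''}{1+\kappa f},\qquad \frac{3f'f''}{(1+\kappa f)^2}-\frac{2\kappa f'^3}{(1+\kappa f)^3}+\frac{ff'''}{1+\kappa f}.$$
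The $j$-th derivative of the integral in (2.4) is $O(\kappa^2r^{-j-3})$. Evaluating (2.4) and its first two derivatives at $0$ therefore gives
$$\begin{aligned}
F_{m+1}(0)-F_m(0)&=\kappa^2F(0)/r+\big[-\kappa\zeta'+\kappa^2F'\zeta\big]+O_*(\kappa^2r^{-5/2}),\\
S_2(m+1)-S_2(m)&=\kappa^2(2S_2/r-r^{-2})+\big[-\kappa\zeta''+2\kappa^2F'\zeta'\big]+O_*(\kappa^2r^{-7/2}),\\
S_3(m+1)-S_3(m)&=3\kappa^2S_3/r+\kappa^3r^{-3}+\tfrac12\big[\kappa\zeta'''-3\kappa^2F'\zeta''\big]+O_*(\kappa^2r^{-9/2}).
\end{aligned}$$
The brackets are evaluated at $\kappa$. They are linear terms of sizes $\kappa r^{-2}$, $\kappa r^{-3}$ and $\kappa r^{-4}$.

At each step $r$ decreases by $\kappa^2$. This cancels the displayed drifts in $A$, $B$ and $D$, up to $O(\kappa^4/r)$. Each of their increments is thus a linear term $O_*(\kappa/r)$ plus a remainder $O_*(\kappa^2r^{-3/2})$. Over the steps with $r\ge K$,
$$\sum\kappa^2r^{-2}\le C/K,\qquad \sum\kappa^2r^{-3/2}\le CK^{-1/2}.$$

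By the Burkholder and Markov inequalities, one of the three processes moves by $1$ with probability at most $C_pK^{-p/2}$. The probability of stopping through a failure of $\Omega_m$ is at most $\sum C_p\kappa^pr^{-p/2}\le C_pK^{1-p/2}$ for $p\ge4$. Since $p$ is arbitrary, the lemma follows. ∎

### 3.3 The local law via a complex characteristic

**Lemma 2.** *Fix $T\in\mathbb R$ and $z\in\mathbb C_+$ with $\sqrt z=a+ib$, $b\ge200$ and $\operatorname{Im}z=2ab\ge1$. Take $\omega=\sqrt z+T/2$ in (3.2). Then for every $p$,*
$$\limsup_{N\to\infty}\ \mathbb P\Big(\max_{m\le m(T)}\eta\,|F_m(0)|>\sqrt b\Big)\le C_p|z|^{-p},$$
*with $C_p$ independent of $T$ and $z$.*

*Proof.* Throughout, $N$ is large depending on $T$ and $z$. By (3.2), $g\to b$, and for $m\le m(T)$ we have $r\ge3a/2$ and $\eta\ge1/2$. Put
$$Q_m=\eta F_m(0),\qquad K=\max(a,b),\qquad \chi=\min(1,b/r)^{1/2}.$$

Apply Lemma 1, with this $K$, to the real characteristic $Z_m^0$ having the same $\tau$. Stop when its conclusion fails, when $|Q_m|>\sqrt b$, or when $\Omega_{m-1}$ fails. Before stopping, (2.5) gives
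$$S_2\le\frac1r+\frac{\sqrt b}{\eta^2}\le\frac Cr,\qquad |F_m(0)|\le Cr^{-1/2}.\tag{3.3}$$

We claim that also
$$S_4\le\frac{C\chi^2}{\eta^2r},\qquad\text{and hence}\qquad S_3\le\sqrt{S_2S_4}\le\frac{C\chi}{\eta r}.\tag{3.4}$$
If $r<3K/2$, then $K=b$ and $\chi\asymp1$, so the bound $S_4\le S_2/\eta^2$ suffices. If $r\ge3K/2$, use
$$Z_m-Z_m^0=\sqrt N(u-\sqrt\tau)\Big(1-\frac m{u\sqrt\tau}\Big),\qquad \arg u\sim b/L .$$
This gives $|Z_m-Z_m^0|\le C(1+b/r)\operatorname{Im}Z_m$, so $|\lambda_i-Z_m^0|\le C|\lambda_i-Z_m|$. Lemma 1 now yields $S_3\le Cr^{-3}$, and $S_4\le S_3/\eta$ proves the claim.

Since $|x_i|\ge\eta\gg|\kappa|$, these bounds persist on the segment $[0,\kappa]$. At $\kappa$ we obtain
$$f=O_*(r^{-1/2}),\qquad f'=O_*(r^{-1}),\qquad \zeta'=O_*(\chi\eta^{-1}r^{-1/2}).$$
The total probability that some $\Omega_m$ fails before stopping is at most $\sum C|\kappa|^4r^{-2}=o(1)$. Equation (2.4) becomes
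$$F_{m+1}(0)=\big(1+\kappa^2F_m'(0)\big)F_m(0)+\big[-\kappa\zeta'+\kappa^2F_m'\zeta\big](\kappa)+O_*\Big(\frac{|\kappa|^2\chi}{\eta r}+\frac{|\kappa|^3}{r^2}\Big).$$

In one step $\eta$ is multiplied by $1-1/n$. Also $b|\kappa|\le\chi$, because $r\le C/|\kappa|$. It follows that
$$Q_{m+1}=c_mQ_m+\mu_m+e_m,\qquad \mu_m=O_*(|\kappa|\chi r^{-1/2}),\qquad e_m=O_*(|\kappa|^2\chi/r),$$
where $\mu_m$ is a linear term and $c_m$ is known at time $m$. By (3.3),
$$|c_m|\le(1-1/n)(1+|\kappa|^2S_2)\le1+|\kappa|^2\sqrt b/\eta^2 .$$
Replace $c_m$ by $c_m/\max(1,|c_m|)$ and move the difference into $e_m$. This adds at most $\sum|\kappa|^2b/\eta^2\le1/\operatorname{Im}z+o(1)\le2$ to $\sum|e_m|$.

Let $\Lambda=\sum|\kappa|^2\chi/r$. It is $O(\sqrt{b/a})$ if $a\ge b$, and $O(\log b)$ otherwise, since $a\ge1/(2b)$. In both cases $\Lambda+\sqrt\Lambda\le C\sqrt b\,K^{-1/4}$. Now sum the inequality
$$|Q_{m+1}|^2\le|Q_m|^2+2\operatorname{Re}\big(\overline{c_mQ_m}\,\mu_m\big)+2\sqrt b\,|e_m|+2|\mu_m|^2+2|e_m|^2 .$$
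By Burkholder's inequality, as long as the events $\Omega_m$ hold, the maximum of $|Q_m|^2$ up to the stopping time is at most $4\sqrt b+16+\Theta$, where $\|\Theta\|_p\le C_pbK^{-1/4}$. Since $4\sqrt b+16\le b/2$ and $K\asymp|z|^{1/2}$, Markov's inequality finishes the proof. ∎

### 3.4 Identification of the limit

*Local bounds.* Fix $T>0$, and apply Lemma 2 with $a=b\ge\max(200,T)$. By (3.2) and (2.7),
$$\limsup_N\ \mathbb P\Big(\sup_{|t|\le T}|Y_t^N(i)|>Cb^3\Big)\le C_pb^{-p}.\tag{3.5}$$
We may therefore stop when $|Y^N_t(i)|$ exceeds a large constant. Until then, $Y=Y^N_t$ and its derivatives are locally bounded on $\mathbb C\setminus\mathbb R$, and so are all moments of the $\zeta^{(j)}$.

*The martingale problem.* Use (2.4) for a single step, with $u=\sqrt m$. Then $F_m=Y$ and $\kappa=\delta(1+o(1))$. By (3.1),
$$E_{m+1}-Z_{m+1}=O(\sigma\delta^4),\qquad \sigma(h_{m+1}-h_m)=\tfrac12\delta^2(1+o(1)).$$
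For fixed $z$, outside an event of probability $O(\delta^p)$, the increment of $Y^N(z)$ is therefore
$$-\kappa\zeta'(z+\kappa)+\delta^2\Big[(Y+\zeta)(Y'+\zeta')-\tfrac12Y''-\tfrac12\Big](z)+o(\delta^2),$$
with the error understood in every $L^p$.

The exact variance of the weights enters only here:
$$\mathbb E_m\zeta\zeta'=\frac{Y''}\beta,\qquad \mathbb E_m\zeta'(z)\zeta'(z')=\frac2\beta\,\partial_z\partial_{z'}\frac{Y(z)-Y(z')}{z-z'}.$$
The conditional mean of the square bracket is thus the drift in (a). Its centred part contributes $O(\delta)$ in $L^2$ over the $O(\delta^{-2})$ steps. The terms $-\kappa\zeta'(z+\kappa)$ are martingale differences of size $\delta$ in every $L^p$, and their predictable bracket is that of (a) up to $o(1)$.

Kolmogorov's criterion gives tightness of $Y^N(z)$, with continuous limits. Montel's theorem then gives tightness of the function-valued process. Every subsequential limit $Y$ satisfies (a) with local martingales. By (3.5) and (2.7) their brackets have all moments, so they are martingales. Convergence of Nevanlinna functions implies vague convergence of their measures, so each $Y_t$ is particle-generated.

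*Condition (b).* Fix $t$. Lemma 1 with $\omega=K+t/2$ shows that $Y_t$ has no pole above $K^2+1$, with probability at least $1-C_pK^{-p}$. Lemma 2 shows that for $z$ in $\mathcal D=\{\operatorname{Im}\sqrt z\ge200,\ \operatorname{Im}z\ge1\}$,
$$\mathbb P\Big(|Y_t(z)-\sqrt z|>\frac{(\operatorname{Im}\sqrt z)^{1/2}}{\operatorname{Im}z}\Big)\le C_p|z|^{-p}.$$

Take a net in $\mathcal D$ of mesh $|z|^{-4}$. By a union bound and (2.7), the estimate holds with an extra factor $3$ on all of $\mathcal D\cap\{|z|\ge\varrho\}$, with probability at least $1-C/\varrho$. This set contains the region in (b) as soon as $C_j\ge\max(\varrho,4\cdot200^2)$. All constants are independent of $t$, so (b) holds with $\mathfrak d=1/2$. Hence the poles of $Y$ form the Airy$_\beta$ line ensemble.

*Convergence of the eigenvalues.* Lemma 1 with $\omega=K+T/2$ shows that the largest pole of $Y_t^N$ is bounded above in probability, uniformly for $|t|\le T$. Use a Skorokhod representation for $Y^N$ together with these upper bounds.

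If $t_N\to t$, the poles of $Y^N_{t_N}$ converge vaguely to those of $Y_t$, and none escapes to $+\infty$. The $k$-th largest pole therefore converges. This is locally uniform convergence, and Theorem 1 is proved. ∎

## 4. Fluctuations around the Marčenko–Pastur law in the bulk

From now on $N/M\to q\in(0,1)$. We fix $\theta\in(0,\pi)$ and the bulk energy
$$E=M+N+2\sqrt{MN}\cos\theta .$$
The level spacing near $E$ is of order one, so we take $\sigma=1$ and $\kappa=v$. Let $\mathcal N(x)=\#\{i:\lambda_i(M)>x\}$.

**Theorem 2.** *Under the standing assumption, in the above regime,*
$$\frac{\mathcal N(E)-N\int_{E/M}^\infty\rho_{N/M}(x)\,dx}{\sqrt{\log N/(\beta\pi^2)}}$$
*converges in law to a standard Gaussian variable.*

We call $\nu$ *two-sided bounded* if it is supported in an interval $[w_-,w_+]\subset(0,\infty)$. Every $\beta>0$ is attained by such laws.

**Theorem 3.** *In the above regime, let $\nu$ be two-sided bounded. Let $U_N$ be independent and uniform on $[-\ell_N,\ell_N]$, where $\ell_N\to\infty$ and $\ell_N=o(N)$. Then $\sum_i\delta_{\lambda_i(M)-E-U_N}$ converges in law to a stationary point process $\Pi$ of positive density, depending only on $\nu,q,\theta$. For small $s>0$,*
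$$\boxed{\ \mathbb P\big(\Pi\text{ has at least two points in }(0,s)\big)\le Ce^{-c\log^2s}\ }\tag{4.1}$$
*In particular, $\Pi$ is not a dilation of* Sine$_{\beta'}$ *for any $\beta'\in(0,\infty)$.*

The last assertion follows from (4.1), because for Sine$_{\beta'}$ the same probability is bounded below by a power of $s$ [24, Theorem 1].

### 4.1 A local law down to a bounded number of spacings

Consider a characteristic with $\tau/N$ in a compact subset of $(0,\infty)$ and $\arg u$ in a compact subset of $(0,\pi)$. Then $|\kappa|\asymp g\asymp1$, $\eta\asymp n$ and $|u^2-m|\asymp N$. For $\alpha\in(\frac12,1)$ and a large $n_*$, put
$$\Delta_m=\kappa^2F_m'(0)-\frac1{u^2-m},\qquad \psi_n=(n_*/n)^\alpha e^{-C_1n/N}.$$
Call the time $m$ *$\varepsilon$-good* if
$$|F_m(0)|\le\varepsilon^2\psi_n,\qquad |\Delta_m|\le\varepsilon\psi_n/n.\tag{4.2}$$

**Lemma 3.** *Fix $C_1$ large and $\varepsilon$ small. Start the chain at some time from a configuration satisfying (4.2) with an extra factor $1/4$; this includes $\mathbf W_0=0$. Then all later times with $n\ge n_*$ are $\varepsilon$-good, except with probability $C_pn_*^{-p}$. If $\nu$ is two-sided bounded, the exceptional probability is at most $Ce^{-cn_*^2}$.*

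*Proof.* At a good time, (2.5) gives $S_2\asymp1/n$ and $S_k\le Cn^{1-k}$. By (2.6), the variable $\Xi=\sum_{j\le2}n^{j+1/2}|\zeta^{(j)}(\kappa)|$ has bounded conditional moments. The event $\Omega_m$ fails with probability $O(n^{-p})$.

Expand (2.4) and its derivative to first order in $\zeta$. This gives
$$\begin{aligned}
F_{m+1}(0)-F_m(0)&=O\big(|F_m(0)|(N^{-1}+|\Delta_m|)\big)+\mu_m+O_*(n^{-2}),\\
\Delta_{m+1}-\Delta_m&=O\big(|\Delta_m|(N^{-1}+|\Delta_m|)+|F_m(0)|n^{-2}\big)+\tilde\mu_m+O_*(n^{-3}),
\end{aligned}$$
with linear terms $\mu_m=O_*(n^{-3/2})$ and $\tilde\mu_m=O_*(n^{-5/2})$.

We have $\sum_{n'>n}\psi_{n'}/N\le\psi_n/C_1$ and $\sum_{n'>n}\psi_{n'}/n'\le2\psi_n$. Up to the first bad time, the $O(\cdot)$ terms therefore use at most a fraction $C(C_1^{-1}+\varepsilon)\le1/4$ of each threshold in (4.2).

The partial sums of the other terms, down to level $n$, have maxima $O(n^{-1})$ and $O(n^{-2})$ in every $L^p$. An exit with $n\asymp2^ln_*$ requires them to exceed these sizes by a factor $x_l=cn_*2^{l(1-\alpha)}$. Summing $C_px_l^{-p}$ over $l\ge0$ proves the first claim.

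Now let $\nu$ be two-sided bounded. For $0\le s\le1$, the imaginary part of $1+h+F_m+s\zeta$ at $\kappa$ is at least $w_-\operatorname{Im}G_m\ge c$. The denominators in the expansion are then bounded below without using $\Omega_m$. Moreover $|\zeta^{(j)}|\le Cn^{-j}$ for $j=1,2$. The two remainders are thus at most $C(1+\Xi^2)n^{-2}$ and $C(1+\Xi^2)n^{-3}$.

The linear terms are conditionally sub-Gaussian, so they cause an exit with probability at most $Ce^{-cx_l^2}$. For the remainders, $\mathbb E_me^{c\Xi^2}\le2$ implies
$$\mathbb E\exp\Big(c\sum_{n'\ge n}(n/n')^2\,\Xi^2\Big)\le e^{Cn},$$
the sum being over good times. They cause an exit with probability at most $e^{Cn-cx_ln}\le e^{-c'x_l^2}$, since $x_l$ is large and at most $n$. Summing over $l$ proves the second claim. ∎

Let $h_\infty=-\sqrt q/(\sqrt q+e^{i\theta})$. Take any real $E'=E+o(N)$, a time $m=M+O(1)$ and a large fixed $y$. The point $E'+iy$ equals $Z_m$ for a characteristic with $n\asymp y$ and $h\to h_\infty$.

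Choosing $\alpha$ close to $1$ and $n_*$ a small power of $y$, we get for every $\gamma>0$
$$\limsup_N\mathbb P\big(|G_m(E'+iy)-h_\infty|>y^{\gamma-1}\big)\le C_{p,\gamma}\,y^{-p}.\tag{4.3}$$
Choosing $n_*=n$, we get for two-sided bounded $\nu$
$$\limsup_N\mathbb P\big(|G_m(E'+iy)-h_\infty|>1\big)\le Ce^{-cy^2}.\tag{4.4}$$

### 4.2 Gaussian fluctuations of the counting function

*Proof of Theorem 2.* Let $\Phi_m(Z)=\sum_i\log(Z-\lambda_i(m))$. For real $d$,
$$\arg(iy-d)-\pi1_{d>0}+\frac{yd}{d^2+y^2}=O\Big(\frac{y^2}{d^2+y^2}\Big).$$
Summing over the eigenvalues gives
$$|\operatorname{Im}\Phi_M(x+iy)-\pi\mathcal N(x)|\le Cy\,|G_M(x+iy)|.\tag{4.5}$$

Take the characteristic with $Z_M=E+iy$, where $y=(\log N)^{1/4}$. Use Lemma 3 with $\alpha=3/4$ and $n_*=\tau-M\asymp y$. Stop at the first bad time or failure of $\Omega_m$; with probability $1-o(1)$ this does not occur by time $M$. By (2.3),
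$$\Phi_{m+1}(Z_{m+1})-\Phi_m(Z_m)=v-1-\log v+\kappa\zeta(\kappa)+\int_0^\kappa sF_m'(s)\,ds-\frac{\kappa^2}2f(\kappa)^2+O(|f(\kappa)|^3).$$

On $[0,\kappa]$ we have $|F_m'|\le C(N^{-1}+\psi_n/n+n^{-2})$, whose sum over $m$ is bounded. The sums of $|F_m|^2$, $|F_m\zeta|$ and $|f|^3$ have expectation $O(n_*)$. The variable $\zeta^2$ has conditional mean $(2/\beta)F_m'$ and conditional variance $O(n^{-2})$. So the last three terms contribute $O(y)$ in probability.

The martingale differences $\operatorname{Im}(\kappa\zeta(\kappa))$ have summable fourth moments. By (2.5), their conditional variances are
$$\frac1\beta\Big(\sum_i\frac{|\kappa|^2}{|x_i-\kappa|^2}-\operatorname{Re}\big(\kappa^2F_m'(\kappa)\big)\Big)=\frac1{\beta n}+O\Big(\frac1N+\frac{\psi_n}n+\frac1{n^2}\Big).$$
These sum to $(1+o(1))\beta^{-1}\log N$, and the martingale central limit theorem applies.

It remains to identify the centring. We have $\Phi_0(Z_0)=N\log(\sqrt Nuv)$ and $u/\sqrt M=e^{i\theta}+O(y/N)$. Up to $O(y)$, the deterministic part of $\operatorname{Im}\Phi_M(Z_M)$ is therefore
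$$N\theta+(N-M)\arg v+M\operatorname{Im}v,\qquad v=1+\sqrt{N/M}\,e^{-i\theta}.$$
This vanishes at $\theta=0$ and has derivative $2N\sin^2\theta/|v|^2$. The same is true of $\pi N\int_{E/M}^\infty\rho_{N/M}$. Inequality (4.5) completes the proof. ∎

### 4.3 Level repulsion

Let $\nu$ be two-sided bounded. We show that a small gap can only descend from a large cluster.

Fix $E'=E+o(N)$ and a large integer $k$. Put $Z=E'+ik$, $C_0=|h_\infty|+1$ and $J=\lceil10C_0k\rceil$. By (4.4) and Hoeffding's inequality, outside an event of limiting probability at most $Ce^{-ck^2}$,
$$|G_m(Z)|\le C_0,\qquad |R_m(Z)|\le C\sqrt k\qquad(M-J\le m\le M).$$

Call an eigenvalue *near* if it lies within $3k$ of $E'$. The first bound allows at most $J$ near eigenvalues. If $y\in[E'-2,E'+2]$ is a zero of $R_m$, then
$$\Big|\sum_{\rm near}\frac{w_i}{\lambda_i(m)-y}\Big|\le C\sqrt k .\tag{4.6}$$
Indeed, the other eigenvalues contribute $O(k\sum_i|\lambda_i-Z|^{-2})=O(1)$ to $R_m(y)-R_m(Z)$, and the near ones contribute $O(1)$ to $R_m(Z)$.

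Suppose that $[y,y']\subset[E'-2,E'+2]$ has length $\ell\le1/k$ and contains $j+1\ge2$ eigenvalues of $\mathbf W_{m+1}$, including its endpoints. The weights are positive, so interlacing is strict, and the interval contains $j$ eigenvalues of $\mathbf W_m$.

These contribute at least $jw_-/\ell$ to the sum in (4.6), and the negative terms must cancel at least half of that amount. There are at most $J$ negative terms, so $\mathbf W_m$ has an eigenvalue within $Ck\ell/j$ to the left of $y$. The same holds to the right of $y'$. Thus $\mathbf W_m$ has at least $j+2$ eigenvalues in an interval of length at most $\ell(1+Ck/j)$ containing $[y,y']$.

Now $\prod_{j\le J}(1+Ck/j)\le(J+Ck)^J/J!\le e^{C_2k}$. If $se^{C_2k}\le1/k$ and $\mathbf W_M$ has two eigenvalues in $(E',E'+s)$, we can iterate $J$ times. This produces more than $J$ near eigenvalues, a contradiction. Taking $k\asymp\log(1/s)$ gives
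$$\limsup_N\mathbb P\big(\mathbf W_M\text{ has two eigenvalues in }(E',E'+s)\big)\le Ce^{-c\log^2s}.$$
The sequence $E'$ was arbitrary, so (4.1) holds for every limit point in Theorem 3.

### 4.4 Existence of the bulk limit

We continue to assume that $\nu$ is two-sided bounded. The processes in Theorem 3 are tight by (4.4), and their limit points are stationary because $\ell_N\to\infty$. To prove uniqueness, we replace the spectrum at time $M-T$ locally by a lattice, and show that the chain forgets the replacement.

**Step 1: a contraction estimate.** Let the starting configuration depend on a parameter $s$, with the weights held fixed. Write $d_i=\partial_s\lambda_i(m)$ and $P_i=\eta/|x_i|^2$, and define
$$H_m=\sum_iP_id_i^2,\qquad V_m=\min_{a\in\mathbb R}\sum_iP_i(d_i-a)^2 .$$

**Lemma 4.** *Let $\varepsilon$ be small and $n_*$ large. At an $\varepsilon$-good time with simple spectrum and $n_*\le n\le\varepsilon N$,*
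$$H_{m+1}\le\Big(1+\frac Cn\Big)H_m,\qquad \mathbb E_mH_{m+1}\le\Big(1+C\frac{\psi_n+n^{-1/2}}n\Big)H_m,\qquad \mathbb E_mV_{m+1}\le\Big(1-\frac{c_0}n\Big)V_m ,$$
*where $c_0>0$.*

*Proof.* Mark quantities at time $m+1$ by a hat. Let $p_{ji}=\langle\hat e_j,e_i\rangle^2$ and $\hat w_j=\langle\hat e_j,\mathbf x_{m+1}\rangle^2$. First-order perturbation theory and the eigenvalue equation give
$$\hat d_j=\sum_ip_{ji}d_i,\qquad p_{ji}=\frac{\hat w_jw_i}{(\hat\lambda_j-\lambda_i)^2}.$$
Since $\sum_ip_{ji}=1$, for every $a$ we have
$$\sum_j\hat P_j(\hat d_j-a)^2=\sum_i(d_i-a)^2\sum_jp_{ji}\hat P_j-\sum_{j}\hat P_j\sum_ip_{ji}(d_i-\hat d_j)^2.\tag{4.7}$$

By the Sherman–Morrison formula,
$$\sum_jp_{ji}\hat P_j=\operatorname{Im}\Big[\frac1{x_i-\kappa}-\frac{\kappa w_i}{(x_i-\kappa)^2(1+\kappa f(\kappa))}\Big].$$
As $|1+\kappa f(\kappa)|\ge c$, this equals $P_i(1+O(1/n))$. Its conditional mean is $P_i\big(1+O((\varepsilon^2\psi_n+n^{-1/2})/n)\big)$. Taking $a=0$ in (4.7) proves the bounds on $H$.

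For real $\lambda,\hat\lambda$ we have $|\lambda-\hat\lambda|\operatorname{Im}Z\le|\lambda-Z||\hat\lambda-Z|$. Hence $p_{ji}\ge c\hat w_j\hat P_jP_i$, and the last sum in (4.7) is at least $cV_m\sum_j\hat w_j\hat P_j^2$.

The identity $\sum_j\hat w_j/(\hat\lambda_j-Z)=1-1/R_m(Z)$ gives, at $Z=Z_{m+1}$,
$$2\sum_j\hat w_j\hat P_j^2=\frac{\operatorname{Im}R_m}{|R_m|^2\operatorname{Im}Z}-\operatorname{Re}\frac{R_m'}{R_m^2}.$$
With conditional probability at least $1/2$, both $\Omega_m$ and $|\zeta'(\kappa)|\le\varepsilon/n$ hold. The right side is then at least $(c-C\varepsilon)/n$. Taking the minimizing $a$ in (4.7) proves the bound on $V$. ∎

**Step 2: continuity of finitely many steps.** Call a particle-generated function $G$ *regular* if $\operatorname{Im}G(iy)$ stays between two positive constants as $y\to\infty$. It then has no linear term, so its poles $y_k$ satisfy $\sum_k(1+y_k^2)^{-1}=\operatorname{Im}G(i)$.

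Suppose that the Stieltjes transforms of some finite configurations converge locally uniformly to a regular $G$. Their poles converge vaguely, and the sums just written converge as well. Distant poles therefore contribute uniformly little to the variance of $\zeta$. So the function in (2.3) converges in law to
$$R(z)=1+G(z)+\sum_k\frac{w_k-1}{y_k-z},$$
which has positive imaginary part.

The next Stieltjes transform converges in law to $G-R'/R$. This function is regular, since $|R'/R|\le1/\operatorname{Im}z$. By iteration, the configuration after $T$ steps has a limit law depending only on $G$.

Put $\rho=\operatorname{Im}h_\infty/\pi$. Let $\Pi_T$ be the point process obtained in $T$ steps from the lattice function
$$G_{\rm lat}(z)=\operatorname{Re}h_\infty-\pi\rho\cot(\pi\rho z).$$

**Step 3: rigidity.** Fix $T$, a sequence $E'=E+o(N)$, and $0<\gamma<\min(c_0,1)/4$. Translate $E'$ to the origin. By (4.3) and (2.7), we may pass to a subsequence and a Skorokhod representation in which $G_{M-T}$ converges almost surely to a function $G$. The estimate in (4.3) holds for $G$ at every point $x+iy$. In particular $G(2^ji)\to h_\infty$ almost surely, and $G$ is regular.

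For large $x$, consider the path from $ix^\gamma$ up to $ix$, across to $x+ix$, and down to $x+ix^\gamma$. Apply (4.3) at unit-spaced points of this path, and (2.7) between them. With probability $1-O(x^{-p})$, we get $|G-h_\infty|\le C(\operatorname{Im}z)^{\gamma-1}$ along it.

Integrate along the path, and use (4.5), which holds for any configuration, at both ends. The number of poles in $[0,x]$ is then $\rho x+O(x^\gamma)$, and likewise in $[-x,0]$. A union bound over integers $x$ shows that the poles, labelled increasingly from the origin, satisfy
$$|y_k-k/\rho|\le K(1+|k|)^\gamma\qquad(k\in\mathbb Z).\tag{4.8}$$
The random constant $K$ is tight, uniformly in $T$, $E'$ and the subsequence. The case $T=0$ shows that the limit points in Theorem 3 have density $\rho$.

By (4.8) and the behaviour of $G$ at $i\infty$,
$$G(z)=G_{\rm lat}(z)+\sum_k\Big(\frac1{y_k-z}-\frac1{k/\rho-z}\Big).\tag{4.9}$$

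**Step 4: interpolation.** Condition on the configurations at time $M-T$. Suppose that $K\le K_0$, with $T$ large in terms of $K_0$. Move the particles with labels $|k|\le k_0$ linearly to the positions $k/\rho$, with parameter $s\in[0,1]$. The sorted configuration is piecewise linear in $s$, and simple except at finitely many values. Run all these configurations for $T$ steps with the same weights. In what follows $N\to\infty$ first, and the bounds are uniform in $k_0$.

Use the characteristic with $Z_M=i\sqrt T$, and take $\alpha=3/4$ and $n_*=\tau-M\asymp\sqrt T$. At time $M-T$ we have $|Z_m|\asymp\operatorname{Im}Z_m\asymp T$. So (4.8) and (4.9) give, for all $s$,
$$|F_m(0)|\le CK_0T^{\gamma-1},\qquad |\Delta_m|\le CK_0T^{\gamma-2},\qquad V_m\le H_m\le CK_0^2T^{2\gamma}.$$
By Lemma 3, for each $s$ all times up to $M$ are $\varepsilon/2$-good, except with probability $Ce^{-cT}$.

While all times are $\varepsilon$-good, Lemma 4 gives $H_m\le T^C$. This bounds the $s$-derivatives of $F_m(0)$ and $\Delta_m$ by a power of $T$. Take a union bound over a sufficiently fine polynomial grid in $s$. By continuity, all times are then $\varepsilon$-good for all $s$ simultaneously, with probability tending to $1$ as $T\to\infty$.

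Call this event $\mathcal G$. Iterating Lemma 4 for each $s$, we obtain
$$\mathbb E\Big[1_{\mathcal G}\int_0^1H_M\,ds\Big]\le CK_0^2T^{2\gamma},\qquad \mathbb E\Big[1_{\mathcal G}\int_0^1V_M\,ds\Big]\le CK_0^2T^{2\gamma-c_0/2}.$$

At time $M$ we have $\eta=\sqrt T$ and $|d_i|/|x_i|\le(H_M/\eta)^{1/2}$. The integral of this bound over $s$ tends to $0$ in probability. Let $I$ be the set of indices with $|\lambda_i|\le\eta$ for some $s$. With probability tending to $1$, they satisfy $|x_i|\le2\eta$ for all $s$, and hence $|I|\le C\eta$.

Let $\bar a$ be the integral over $s$ of the minimizer in $V_M$. Then $|\bar a|\le C\int H_M^{1/2}ds=o(\eta)$ in probability, and
$$\frac1\eta\sum_{i\in I}\big(\lambda_i^{s=1}-\lambda_i^{s=0}-\bar a\big)^2\le4\int_0^1V_M\,ds\longrightarrow0\quad\text{in probability.}\tag{4.10}$$

For a non-negative, compactly supported Lipschitz function $\varphi$, put
$$\mathcal L_T(\lambda)=\frac1\eta\int_{-\eta/2}^{\eta/2}\exp\Big(-\sum_i\varphi(\lambda_i-x)\Big)dx .$$
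By (4.10) and the Cauchy–Schwarz inequality, $\mathcal L_T(\lambda^{s=1})-\mathcal L_T(\lambda^{s=0})\to0$ in probability as $T\to\infty$. By (4.9) and Step 2, $\lambda^{s=1}$ converges in law to $\Pi_T$ as $N\to\infty$ and then $k_0\to\infty$. Since $K$ is tight,
$$\limsup_N\big|\mathbb E\mathcal L_T(\lambda(M)-E')-\mathbb E\mathcal L_T(\Pi_T)\big|\le\epsilon_T,$$
where $\epsilon_T\to0$ does not depend on the sequence $E'$.

Up to $O(\sqrt T/\ell_N)$, the Laplace functional of the process in Theorem 3 is an average of $\mathbb E\mathcal L_T(\lambda(M)-E')$ over $E'$. All its limit points therefore lie within $\epsilon_T$ of $\mathbb E\mathcal L_T(\Pi_T)$, for every $T$. It thus converges, to a limit depending only on $\nu,q,\theta$. Together with Section 4.3, this proves Theorem 3. ∎

## 5. Conclusions

For adapted samples with finite moments, the Dyson index at the upper edge of a real invariant covariance matrix is set by the kurtosis (1.1). The continuous index found in [8] thus occurs throughout a universality class. At a fixed ratio $q\in(0,1)$, the same index governs the counting function in the bulk. It does not determine the spacings: Gamma weights give the $\beta$-Wishart law, whereas two-sided bounded weights of the same variance give a different bulk limit.

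Three questions remain open. When $M/N\to\infty$ each step is small compared with the spacing, and we expect Sine$_\beta$ to reappear in the bulk. We also expect Theorem 3 to hold without averaging over the energy. Finally, our estimates keep $\nu$ fixed, so they do not reach the crossover regime $\beta=2c/M$ of [8].

## Appendix. Derivation of (2.1) for Gamma weights

This computation follows [13]. Take poles $a_1>\dots>a_l$ and independent Gamma weights of shapes $s_i$ and rate $\beta/2$. The zeros $b_j$ of $1+\sum_iw_i/(a_i-z)$ interlace with the poles. Up to a constant independent of the poles, their density is
$$e^{-\frac\beta2\sum_i(b_i-a_i)}\prod_{i<j}(b_i-b_j)(a_i-a_j)^{1-s_i-s_j}\prod_{i,j}|a_i-b_j|^{s_i-1}.$$
The Dixon–Anderson formula states that the integral of $\prod_{i<j}(a_i-a_j)\prod_{i,j}|a_i-c_j|^{s_j-1}$, over $l$ points $a_i$ interlacing $l+1$ points $c_j$, is proportional to $\prod_{i<j}|c_i-c_j|^{s_i+s_j-1}$.

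Let $\nu$ be the Gamma law of shape and rate $\beta/2$. By induction on $m$, the non-zero eigenvalues of $\mathbf W_m$ have density proportional to
$$\prod_i\lambda_i^{\frac\beta2(|m-N|+1)-1}e^{-\beta\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$
For $m<N$, the induction step uses an extra pole at $0$ of shape $\beta(N-m)/2$, and the $c_j$ are the new eigenvalues. For $m\ge N$, the $c_j$ are the new eigenvalues together with $0$, which carries the parameter $\beta(m-N+1)/2$. At $m=M$ this is (2.1).
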